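# On the Exactness of the Laplace Approximation for Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace approximation to a normalizing constant is exact for Gaussian models. We show that, among regular one-parameter models with arbitrary priors, it is exact in precisely two other cases. We also prove that a relative error which is not exponentially small is generically at least of order $n^{-K}$, for an absolute constant $K$. With a conjugate prior, the possible polynomial orders are $n^{-1}$, $n^{-3/2}$, $n^{-2}$ and $n^{-3}$.

## 1 Introduction

### 1.1 Exactness in Statistical Problems

The Laplace approximation to a posterior normalizing constant has relative error $O_p(n^{-1})$ (Tierney and Kadane, 1986; Kass et al., 1990). Bilodeau et al. (2022) proved matching lower bounds in three examples. They also noted that no lower bound can cover every model, because the error vanishes for Gaussian models. We ask whether the Gaussian is the only such exception, and how small the error can be when it does not vanish.

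The closest results we know concern exponential families. Daniels (1980) and Blæsild and Jensen (1985) showed that the renormalized saddlepoint density of a scalar mean is exact only for the normal, gamma and inverse Gaussian families. Bartlett et al. (2013) found the three one-parameter natural exponential families whose Jeffreys marginal likelihood is a data-free multiple of the maximized likelihood. We borrow their strategy of turning successive terms of an expansion into differential equations. In our problem the likelihood need not be an exponential family, and the prior and parameterization are also unknown.

### 1.2 Exactness for Deterministic Integrals

For a single sequence of integrals $\int e^{-nh(\theta)}\,d\theta$ there is no short list of exceptions. Define $h$ implicitly by $h(z+\varphi(z))=z^2/2$. Laplace's method is exact for every smooth even $\varphi$ with $\sup|\varphi'|<1$. For $\varphi(z)=z^{2j+1}$ its relative error is $(2j+1)!!\,n^{-j}$. Thus the exact integrands form an infinite-dimensional class, and every integer rate occurs.

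The exact $h$ are the *isochronous potentials* of mechanics. Dorignac (2005) reviews examples that include our types I–IV below, and Chalykh and Veselov (2005) classify the rational ones. Ortega and Rojas (2018) derive Bertrand's theorem on closed orbits from the isochrony of a special family of potentials with a common period.

### 1.3 Contribution: A General Lower Bound and Its Exceptions

In a statistical problem the integrand varies with the data, and this makes high accuracy much harder to achieve. For regular one-parameter models we prove three results.

1. Exactly three forms of model have an exact Laplace approximation. In particular, exactness forces the prior to be conjugate.
2. The error is either exponentially small or generically of exact order $n^{-\alpha}$, where $\alpha$ is bounded by an absolute constant.
3. For conjugate priors the sharp bound is $\alpha\le3$, and exactly six forms of model have exponentially small error.

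We also show that no bound on $\alpha$ holds across all parameter dimensions.

Earlier lower bounds treat particular examples (Bilodeau et al., 2022; Katsevich and Katsevich, 2026) or involve constants that may vanish (Inglot and Majerski, 2014). Accuracy is known to depend on the parameterization (MacKay, 1998), and our results cover every analytic one. They concern the ordinary Laplace formula, not corrected versions such as that of Ruli et al. (2016).

## 2 Existing Results: Stochastic Bounds of Order $n^{-1}$

### 2.1 Bayesian Normalizing Constants

Let $\Theta\subseteq\mathbb R$ be an open interval, $\pi(y\mid\theta)$ a response density and $\pi(\theta)$ a prior density. For data $Y^{(n)}=(Y_1,\dots,Y_n)$, write
$$f_y(\theta)=-\log\pi(y\mid\theta),\qquad r(\theta)=-\log\pi(\theta),\qquad F_n=r+\sum_{i=1}^nf_{Y_i}.$$
The normalizing constant, its Laplace approximation and their ratio are
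$$\pi(Y^{(n)})=\int_\Theta e^{-F_n}d\theta,\qquad \tilde\pi_{\rm LA}(Y^{(n)})=\Big(\frac{2\pi}{\partial_\theta^2F_n(\hat\theta_n)}\Big)^{1/2}e^{-F_n(\hat\theta_n)},\qquad R_n=\frac{\pi(Y^{(n)})}{\tilde\pi_{\rm LA}(Y^{(n)})}.$$
The approximation is defined when $F_n$ has a unique minimizer $\hat\theta_n$ with positive second derivative. The ratio $R_n$ is unchanged by affine maps of $\theta$.

The data are i.i.d. from a law $P_{\theta^*}$ whose true, or pseudo-true, parameter is $\theta^*$. We call the model *regular* if it satisfies Assumptions 1–4 of Appendix A, which are analytic versions of the usual conditions. Under conditions of this kind $R_n-1=O_p(n^{-1})$ (Kass et al., 1990; Bilodeau et al., 2024). The following result shows that this rate is attained.

**Theorem 2.1** (Bilodeau et al., 2022). *For Bernoulli data with a uniform prior and $\theta^*\in(1/4,3/4)$, almost surely $|R_n-1|\ge1/(26n)$ for all large $n$.*

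### 2.2 Marginal Likelihoods

Consider a model with a scalar random effect, and hold its other parameters fixed. Its marginal likelihood has the form above, with the random effect as $\theta$ and its density as the prior. Our results therefore apply to these integrals too.

## 3 Exact Models and Stochastic Lower Bounds

### 3.1 Exact Models: The Gaussian and Two Others

We call a model *conic* if, after an affine change of $\theta$, it matches a row of the following table. This means that $\Theta$ lies in the listed interval, and that $r$ and almost every $f_y$ are linear combinations of $1$ and the two listed functions. In each row the two functions trace a conic section. The last column gives a coordinate $s$ used in the proofs.

| Type | Interval | Functions | Coordinate |
|---|---|---|---|
| I | $\mathbb R$ | $\theta^2,\ \theta$ | $\theta=s$ |
| II | $(0,\infty)$ | $\theta^2,\ \theta^{-2}$ | $\theta=e^s$ |
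| III | $\mathbb R$ | $\theta^2,\ \theta\sqrt{1+\theta^2}$ | $\theta=\sinh s$ |
| IV | $(0,\infty)$ | $\theta,\ \sqrt\theta$ | $\theta=s^2$ |
| V | $(1,\infty)$ | $\theta^2,\ \theta\sqrt{\theta^2-1}$ | $\theta=\cosh s$ |
| VI | $(-1,1)$ | $\theta^2,\ \theta\sqrt{1-\theta^2}$ | $\theta=\sin s$ |

All six types occur. A $N(s,1)$ response gives I and IV. A pair of independent exponential variables with rates $e^{2s}$ and $e^{-2s}$, known as Fisher's problem of the Nile, gives II, III and V. A von Mises response with mean direction $2s$ gives VI.

Call a model *exact* if, for all sufficiently large $n$, almost surely $R_n=1$ whenever $R_n$ is defined.

**Theorem 3.1.** *A regular model is exact if and only if it is conic of type I, II or III and $\Theta$ is the whole listed interval.*

The integrals behind the "if" direction are classical; type II is the Cauchy–Schlömilch integral. The new part is the converse.

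### 3.2 Arbitrary Priors: A Universal Exponent

**Theorem 3.2.** *There is an absolute integer $K$ such that every regular model satisfies exactly one of the following.*

*(a) For some $\alpha\in\{1,\tfrac32\}\cup\{2,3,\dots,K\}$, and all $\theta^*$ outside a set with no accumulation point in $\Theta$, the sequence $n^\alpha(R_n-1)$ converges in distribution to a limit with no mass at zero.*

*(b) For every $\theta^*$ there is $c>0$ such that $R_n-1=O_p(e^{-cn})$.*

In case (a) we say that the model has *exponent* $\alpha$. Its error is then bounded above and below in probability at rate $n^{-\alpha}$.

The exceptional set is needed. For the model of Theorem 2.1, Stirling's formula gives $12n(R_n-1)\to\{\theta^*(1-\theta^*)\}^{-1}-13$, which vanishes at two points.

### 3.3 Conjugate Priors: Four Possible Rates

Call the prior *conjugate* if $r$ is a linear combination of $1$ and finitely many $f_y$, where the points $y$ can be chosen outside any given null set. This includes flat priors.

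**Theorem 3.3.** *Consider a regular model with a conjugate prior. If it is conic, then alternative (b) of Theorem 3.2 holds. Otherwise it has exponent $1$, $\tfrac32$, $2$ or $3$.*

So an error of $o_p(n^{-3})$ on any interval of true values already puts the model in the table. The bound $3$ is sharp, and it requires conjugacy.

**Proposition 3.4.** *Each of $1,\tfrac32,2,3$ is the exponent of a regular model with a conjugate prior. There is also a regular model with exponent $4$.*

**Remark 3.5.** Our conjugate example for exponent $3$ and our example for exponent $4$ are misspecified. The proof of Theorem 3.2 gives no numerical value for $K$. We also leave open whether alternative (b) can hold with a non-conjugate prior, although Theorem 3.1 shows that exactness cannot.

### 3.4 Several Parameters: No Dimension-Free Exponent

**Proposition 3.6.** *For every $N\ge1$ there is a well-specified model with finitely many parameters and a conjugate prior whose multivariate Laplace approximation satisfies $n^\alpha(R_n-1)\to c\ne0$ for some finite $\alpha\ge N$.*

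## References

Bartlett, P., Grünwald, P., Harremoës, P., Hedayati, F. and Kotłowski, W. (2013). Horizon-independent optimal prediction with log-loss in exponential families. *COLT*. arXiv:1305.4324.

Bilodeau, B., Stringer, A. and Tang, Y. (2024). Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. *J. Amer. Statist. Assoc.* 119.

Bilodeau, B., Tang, Y. and Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

Blæsild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* 12.

Chalykh, O. A. and Veselov, A. P. (2005). A remark on rational isochronous potentials. arXiv:math-ph/0409062.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* 67.

DLMF. *NIST Digital Library of Mathematical Functions.*

Dorignac, J. (2005). On the quantum spectrum of isochronous potentials. arXiv:quant-ph/0504074.

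Hougaard, P. (1982). Parametrizations of non-linear models. *J. Roy. Statist. Soc. B* 44.

Inglot, T. and Majerski, P. (2014). Simple upper and lower bounds for the multivariate Laplace approximation. *J. Approx. Theory* 186.

Kass, R. E., Tierney, L. and Kadane, J. B. (1990). The validity of posterior expansions based on Laplace's method. In *Bayesian and Likelihood Methods in Statistics and Econometrics*.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

MacKay, D. J. C. (1998). Choice of basis for Laplace approximation. *Machine Learning* 33.

Ortega, R. and Rojas, D. (2018). A proof of Bertrand's theorem using the theory of isochronous potentials. arXiv:1801.03081.

Ruli, E., Sartori, N. and Ventura, L. (2016). Improved Laplace approximation for marginal likelihoods. *Electron. J. Statist.* 10.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52.

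Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* 81.

## Appendix A: Regularity Conditions

Let $(P_t)_{t\in\Theta}$ be mutually absolutely continuous laws for one observation, with expectations $\mathbb E_t$. "Almost surely" refers to their common null sets. In a well-specified model, $P_t$ has density $\pi(\cdot\mid t)$.

**Assumption 1.** The functions $r$ and $f_y$ are real-analytic on $\Theta$. The prior density is proper and bounded.

**Assumption 2.** Each $t$ is the centre of a complex disc to which almost every $f_y$ extends holomorphically, and $\mathbb E_t\sup|f_Y-f_Y(t)|^2<\infty$, with the supremum taken over that disc.

**Assumption 3.** Under $P_t$, the variable $\partial_\theta f_Y(t)$ has mean zero and positive variance. The functions $m_j(t)=\mathbb E_t\,\partial^j_\theta f_Y(t)$, $j=2,3,4$, are real-analytic, and $m_2>0$.

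**Assumption 4.** For every $t$ and $\delta>0$ there is $b>0$ such that, with $P_t^{\otimes n}$-probability tending to one,
$$\inf_{|\theta-t|>\delta}\ \sum_{i=1}^n\{f_{Y_i}(\theta)-f_{Y_i}(t)\}\ge nb.$$

Assumption 4 follows from the others if the $f_y$ are convex in some common coordinate.

## Appendix B: Proofs for the Stochastic Lower Bounds

We use a form of the classical Laplace expansion. Here $[x^m]$ extracts a Taylor coefficient.

**Lemma B.1.** *Let $g,w$ be holomorphic and bounded by $M$ on $|x|<\delta$, and real on the real axis. Suppose $g(0)=g'(0)=0$ and $g''(0)=w(0)=1$. For $j\ge1$ put*
$$e_j(g,w)=(2j-1)!!\,[x^{2j}]\big\{w\,(2g/x^2)^{-j-1/2}\big\}.$$
*If $\eta$ is small enough in terms of $\delta$ and $M$, then for each $N$, as $\lambda\to\infty$,*
$$\sqrt{\frac\lambda{2\pi}}\int_{-\eta}^{\eta}e^{-\lambda g}w\,dx=1+\sum_{j=1}^Ne_j\lambda^{-j}+O(\lambda^{-N-1}).$$
*If every $e_j$ vanishes, the left side is $1+O(e^{-c\lambda})$. The constants depend only on $\delta,M,\eta,N$.*

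*Proof.* By Cauchy's estimates, $z=x(2g/x^2)^{1/2}$ is a holomorphic coordinate on a disc whose radius depends only on $\delta$ and $M$. Write $w\,dx=W(z)\,dz$. Invariance of the residue of $W(z)z^{-2j-1}dz$ gives $e_j=(2j-1)!!\,[z^{2j}]W$. Integrating the Taylor expansion of $W$ against $e^{-\lambda z^2/2}$ proves the first claim. If every $e_j$ vanishes, then $W-1$ is odd, and only Gaussian tails remain. ∎

### B.1 Reparameterized Model

Let $s(\theta)$ solve $\partial^2_\theta s=\{m_3/(3m_2)\}\,\partial_\theta s$ with $\partial_\theta s>0$. This is the classical coordinate in which the expected third derivative of the log-likelihood vanishes (Hougaard, 1982). We use it only to calculate: the mode and $R_n$ remain those of the original parameterization.

From now on, points of $\Theta$ are labelled by $s$ and primes denote $d/ds$. By the chain rule,
$$\mathbb E_tf_Y'(t)=\mathbb E_tf_Y'''(t)=0,\qquad \iota(t):=\mathbb E_tf_Y''(t)>0.$$
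Define
$$u=\frac{d\theta}{ds},\qquad v=\frac{u'}u,\qquad p=-\frac{u''}u,\qquad \mathcal Df=f'''+4pf',\qquad \mathcal Bf=(\mathcal Df)'+4v\,\mathcal Df.$$
Then $v'=-v^2-p$ and $\mathbb E_t\mathcal Df_Y(t)=0$.

Let $h_t$ solve $\mathcal Dh_t=0$ with $h_t(t)=h_t'(t)=0$ and $h_t''(t)=1$. Put
$$\rho=\mathcal Dr,\qquad q_t(s)=\int_t^s\rho(\xi)h_\xi(s)\,d\xi. \tag{B.1}$$
Then $\mathcal Dq_t=\rho$ and $q_t(t)=q_t'(t)=q_t''(t)=0$. By uniqueness for linear differential equations, any $F\in r+\ker\mathcal D$ with $F'(t)=0$ satisfies
$$F=F(t)+F''(t)\,h_t+q_t. \tag{B.2}$$
Finally, define the analytic functions
$$C_j(t)=e_j(g,w),\qquad\text{where}\quad g(x)=h_t(t+x),\quad w(x)=\frac{u(t+x)}{u(t)}e^{-q_t(t+x)}. \tag{B.3}$$

**Lemma B.2.** *Each $C_j$ is a universal polynomial in $v$, $p$, $\rho$ and the derivatives of $p$ and $\rho$. With $A=p''+6vp'$ and $B=\rho'+4v\rho$, we have $C_1=0$, $C_2=(A-B)/8$, and*
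$$C_3=\frac{A''+2vA'+32pA}{32}-\frac{B''+2vB'+24pB}{48}+\frac{63}{80}(p')^2-\frac7{12}p'\rho+\frac5{24}\rho^2.$$

*Proof.* Numerical subscripts on $g,w,p,\rho$ denote derivatives. Repeatedly differentiating $h_t'''=-4ph_t'$, $q_t'''=\rho-4pq_t'$ and $u''=-pu$ proves the first claim. It also gives $g_3=0$ and
$$g_4=-4p,\qquad g_5=-8p_1,\qquad g_6=16p^2-12p_2,\qquad g_7=96pp_1-16p_3,$$
$$g_8=-20p_4+208pp_2+160p_1^2-64p^3,$$
$$w_1=v,\qquad w_2=-p,\qquad w_3=-p_1-vp-\rho,\qquad w_4=p^2-p_2-2vp_1-\rho_1-4v\rho,$$
$$\begin{aligned}w_6={}&-p_4-4vp_3+7pp_2+4p_1^2+6vpp_1-p^3\\&-\rho_3-6v\rho_2+19p\rho_1+44vp\rho+32p_1\rho+10\rho^2.\end{aligned}$$
When $g_3=0$, the definition of $e_j$ reads
$$2e_1=w_2-\tfrac14g_4,\qquad 8e_2=w_4-\tfrac52g_4w_2-g_5w_1-\tfrac16g_6+\tfrac{35}{48}g_4^2,$$
$$\begin{aligned}48e_3={}&w_6-\tfrac{35}4g_4w_4-7g_5w_3-\tfrac72g_6w_2-g_7w_1-\tfrac18g_8\\&+\tfrac{315}{16}g_4^2w_2+\tfrac{63}4g_4g_5w_1+\tfrac{63}{40}g_5^2+\tfrac{21}8g_4g_6-\tfrac{385}{64}g_4^3.\end{aligned}$$
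Substitution yields the stated $C_1$ and $C_2$, and
$$\begin{aligned}48C_3={}&\tfrac32p_4+12vp_3+30pp_2+288vpp_1+\tfrac{144}5p_1^2\\&-\rho_3-6v\rho_2-16p\rho_1-96vp\rho-24p_1\rho+10\rho^2.\end{aligned}$$
This equals the stated expression, because $v'=-v^2-p$ implies
$$A''+2vA'=p_4+8vp_3-12pp_2-6p_1^2,\qquad B''+2vB'=\rho_3+6v\rho_2-8p\rho_1-4p_1\rho.\qquad∎$$

### B.2 Proof of Theorem 3.2

Let $t$ be the true value. By Assumption 2, $\{F_n-F_n(t)\}/n$ converges uniformly on a complex disc about $t$. With the other assumptions, this shows that with probability tending to one $F_n$ is strictly convex near $t$ and has a unique global minimizer $\hat t$. Writing $\lambda=F_n''(\hat t)$, we have
$$\frac\lambda n\xrightarrow{P}\iota(t),\qquad \hat t-t=-\frac1{n\iota(t)}\sum_if'_{Y_i}(t)+o_p(n^{-1/2}). \tag{B.4}$$
Since $\partial_\theta^2F_n=\lambda/u^2$ at the mode,
$$R_n=\sqrt{\frac\lambda{2\pi}}\int e^{-\{F_n(s)-F_n(\hat t)\}}\frac{u(s)}{u(\hat t)}\,ds. \tag{B.5}$$
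By Assumption 4 and propriety of the prior, the region $|s-\hat t|>\eta$ contributes $O_p(e^{-cn})$.

Apply Lemma B.1 with $g(x)=\{F_n(\hat t+x)-F_n(\hat t)\}/\lambda$ and $w(x)=u(\hat t+x)/u(\hat t)$. In general $e_1=w_2/2-g_3w_1/2-g_4/8+5g_3^2/24$. Here $g_3=\mathcal DF_n(\hat t)/\lambda$ and $g_4=(\mathcal DF_n)'(\hat t)/\lambda-4p(\hat t)$, and $e_2$ converges in probability to a constant. Hence, for a nonrandom $\gamma$,
$$R_n-1=-\frac{\mathcal BF_n(\hat t)}{8\lambda^2}+\frac{5\{\mathcal DF_n(\hat t)\}^2}{24\lambda^3}+\frac{\gamma+o_p(1)}{n^2}. \tag{B.6}$$

For $\mathcal L\in\{\mathcal B,\mathcal D\}$, let $T_{\mathcal L}$ be the set of $t$ at which $\mathcal Lf_Y(t)$ is almost surely a constant multiple of $f_Y'(t)$. We need two facts.

*(i) If $\mathbb E_t\mathcal Lf_Y(t)=0$, then $n^{-1/2}\mathcal LF_n(\hat t)$ has a centred normal limit, which is nondegenerate for $t\notin T_{\mathcal L}$.* Indeed, Taylor expansion and (B.4) write it as $n^{-1/2}\sum_i\{\mathcal Lf_{Y_i}(t)-cf_{Y_i}'(t)\}+o_p(1)$ for a constant $c$. In particular, the second term of (B.6) is always $O_p(n^{-2})$.

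*(ii) If $T_{\mathcal L}$ has an accumulation point in $\Theta$, then almost surely $\mathcal Lf_Y\equiv\kappa f_Y'$ for a nonrandom analytic function $\kappa$.* For independent $Y,\tilde Y$, the analytic function $f'_{\tilde Y}\mathcal Lf_Y-f'_Y\mathcal Lf_{\tilde Y}$ almost surely vanishes along a convergent sequence of distinct points of $T_{\mathcal L}$. It therefore vanishes identically. By Fubini's theorem and Assumption 3, near any point we may take $\kappa=\mathcal Lf_{\tilde y}/f'_{\tilde y}$ for a suitable $\tilde y$. These local definitions agree, and countably many cover $\Theta$.

The function $\beta(t)=\mathbb E_t\mathcal Bf_Y(t)$ is analytic by Assumption 3. We consider four cases, each on the understanding that the earlier ones fail.

*Case 1: $\beta\not\equiv0$.* Then $n(R_n-1)\to-\beta(t)/\{8\iota(t)^2\}$ in probability, so the exponent is $1$.

*Case 2: $T_{\mathcal B}$ has no accumulation point.* By (i) and (B.6), $n^{3/2}(R_n-1)$ has a nondegenerate normal limit for $t\notin T_{\mathcal B}$. The exponent is $3/2$.

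*Case 3: $T_{\mathcal D}$ has no accumulation point.* Apply (ii) to $\mathcal B$. Since $F_n'(\hat t)=0$, we get $\mathcal BF_n(\hat t)=(\mathcal Br-\kappa r')(\hat t)$, which converges to a constant. For $t\notin T_{\mathcal D}$, (i) then shows that $n^2(R_n-1)$ converges in distribution to $c_1+c_2\chi_1^2$ with $c_2>0$. The exponent is $2$.

*Case 4: otherwise.* Now (ii) gives $\mathcal Df_Y=\kappa f_Y'$, and so $\beta=\kappa\iota$. As $\beta\equiv0$, almost every $f_y$ lies in $\ker\mathcal D$. Insert (B.2) into (B.5) and apply Lemma B.1 to the pair (B.3) at $\hat t$. For every $N$,
$$R_n-1=\sum_{j=2}^NC_j(\hat t)\lambda^{-j}+O_p(n^{-N-1}).$$
If $j$ is the first index with $C_j\not\equiv0$, then $n^j(R_n-1)\to C_j(t)/\iota(t)^j$ in probability, and the exponent is $j$. If there is no such index, the last part of Lemma B.1 gives (b).

It remains to bound $j$. Suppose $C_2\equiv C_3\equiv0$. By Lemma B.2, the vector $X=(v,p,p',\rho,A,A')$ solves the polynomial system
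$$\begin{gathered}v'=-v^2-p,\qquad p''=A-6vp',\qquad\rho'=A-4v\rho,\\ A''=-2vA'-48pA-\tfrac{378}5(p')^2+56p'\rho-20\rho^2.\end{gathered} \tag{B.7}$$
Every derivative of $p$ and $\rho$ is then a fixed polynomial in $X$. Thus $C_j=Q_j(X)$ for polynomials $Q_j$ in six variables that do not depend on the model.

By Hilbert's basis theorem, there is $K$ such that $Q_4,\dots,Q_K$ generate the ideal $(Q_4,Q_5,\dots)$. If $C_2,\dots,C_K$ vanish identically, then so does every $C_j$. ∎

### B.3 Proof of Theorem 3.3

Suppose the model has none of the four listed exponents. Then Case 4 holds with $C_2\equiv C_3\equiv0$. Conjugacy gives $r\in\ker\mathcal D$, so $\rho=B=0$. Lemma B.2 now gives $A=0$, and then
$$0=C_3=\tfrac{63}{80}(p')^2.$$
Hence $p$ is constant. After rescaling $s$, it equals $0$, $-1$ or $1$. The kernel of $\mathcal D$ is then spanned by $\{1,s,s^2\}$, $\{1,e^{2s},e^{-2s}\}$ or $\{1,\cos2s,\sin2s\}$, respectively.

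Solve $u''=-pu$ and make affine changes of $s$ and $\theta$. The first case gives $\theta=s$ or $s^2$. The second gives $\theta=e^s$, $\sinh s$ or $\cosh s$. The third gives $\theta=\sin s$. Since $u$ has no zeros, $\Theta$ lies in the listed interval, and the model is conic.

Conversely, a conic model with the tabulated coordinate is in Case 4, with $\rho=0$ and $p\in\{0,-1,1\}$. Let $z(x)$ be $x$, $\sinh x$ or $\sin x$, respectively. Then
$$h_t(t+x)=\tfrac12z(x)^2,\qquad u(t+x)+u(t-x)=2u(t)z'(x). \tag{B.8}$$
So the function $W$ in the proof of Lemma B.1 has even part $1$. Every $C_j$ vanishes, and (b) holds. ∎

## Appendix C: Proof of Theorem 3.1 (Exact Models)

For types I–III on the whole interval, both $s$ and $z$ range over $\mathbb R$. Equations (B.2), (B.5) and (B.8) give $R_n=1$ whenever it is defined.

Now suppose the model is exact. Alternative (a) is impossible, so Case 4 holds and every $C_j$ vanishes. Let $V$ be the two-dimensional space $\ker\mathcal D$ modulo constants, and let $S\subseteq V$ be the support of the law of $f_Y$. Write $R(F)$ for the ratio of $\int e^{-F}d\theta$ to its Laplace approximation. Adding a constant to $F$ does not change $R(F)$.

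**Step 1: positivity.** Under $P_t$, the element $f_Y-f_Y(t)$ of $\ker\mathcal D$ has mean $\iota(t)h_t$. So $h_t$ lies in the closed convex cone generated by $S$. By Assumption 4 and the law of large numbers, $h_t$ is bounded below by a positive constant outside each neighbourhood of $t$. In particular, $h_t\ge0$.

**Step 2: from samples to an open set.** Fix $t_0$, a compact interval $I$ around it on which $h_{t_0}''>0$, and $t_1\in I\setminus\{t_0\}$. Since $h_{t_0}'(t_1)\ne0$, the functions $h_{t_0},h_{t_1}$ form a basis of $V$. Set
$$G_\varepsilon=h_{t_0}+\varepsilon h_{t_1},\qquad U=\{r+\zeta G_\varepsilon:\ \zeta>\zeta_0,\ 0<\varepsilon<\varepsilon_0\}.$$
Take $\varepsilon_0$ small and $\zeta_0$ large. By Step 1 and boundedness of the prior, each $G_\varepsilon$ and each $F\in U$ has positive second derivative on $I$ and a unique global minimizer, which is interior to $I$. The set $U$ is open in $r+V$, and $R$ is continuous on it.

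We claim that $R=1$ on $U$. By Step 1, for a dense set of $\varepsilon$ some positive multiple $cG_\varepsilon$ is a finite sum of elements of $S$. Fix such an $\varepsilon$, and let $n_0$ be the number of summands. Then $r+mcG_\varepsilon$ lies in the support of $F_{mn_0}$. Exactness and continuity give $R(r+mcG_\varepsilon)=1$ for all large integers $m$.

Put $G=G_\varepsilon-\min G_\varepsilon$. The integral $\int e^{-r-\zeta G}d\theta$ is bounded and holomorphic on $\operatorname{Re}\zeta>0$. The mode solves $G'+r'/\zeta=0$. By the implicit function theorem, the Laplace approximation equals $\zeta^{-1/2}H(1/\zeta)$ for large $\zeta$, with $H$ holomorphic near zero.

The difference of these two functions is bounded and holomorphic on a right half-plane, and vanishes along an arithmetic progression. By the Blaschke condition it is zero. Real analyticity in $\zeta$ extends the equality to all $\zeta>\zeta_0$, and continuity in $\varepsilon$ proves the claim.

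**Step 3: the image measure of $h_t$.** The minimizer of $G_\varepsilon$ is continuous and nonconstant in $\varepsilon$, so its values cover an open interval $J$. For $t\in J$, the function $h_t$ is a positive multiple of some $G_\varepsilon$ in $V$, and $q_t-r\in\ker\mathcal D$. Hence $q_t+\lambda h_t\in U$ for large $\lambda$, and its mode is $t$. Step 2 gives
$$\int e^{-\lambda h_t}e^{-q_t}d\theta=u(t)\sqrt{2\pi/\lambda}\qquad\text{for all large }\lambda.$$
By uniqueness of Laplace transforms, the image of $e^{-q_t}d\theta$ under $h_t$ is $u(t)\sqrt{2/x}\,dx$ on $(0,\infty)$. Therefore, for every $t\in J$,
$$\int e^{-q_t}d\theta=\infty,\qquad\int e^{-q_t-\lambda h_t}d\theta<\infty\quad\text{for every }\lambda>0. \tag{C.1}$$

**Step 4: the prior is conjugate.** Suppose $\rho(t)\ne0$ for some $t\in J$. Choose $\tau\in J$ with $(\tau-t)\rho(t)>0$. Take it so close to $t$ that, between the two points, $\rho$ keeps its sign and $h_t'',h_\tau''>0$.

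For $\xi$ strictly between $t$ and $\tau$, write $h_\xi=a_\xi h_\tau+b_\xi h_t+c_\xi$. The numbers $h_\tau'(\xi)$ and $h_t'(\xi)$ have opposite signs. So the conditions $h_\xi'(\xi)=0$ and $h_\xi''(\xi)=1$ force $a_\xi,b_\xi>0$. By (B.1),
$$q_t=q_\tau+\int_t^\tau\rho(\xi)h_\xi\,d\xi=q_\tau+ah_\tau+bh_t+c\qquad\text{with }a,b>0.$$
Since $h_t\ge0$, the second part of (C.1) at $\tau$ gives $\int e^{-q_t}d\theta<\infty$. This contradicts the first part at $t$.

Thus $\rho=0$ on $J$, and everywhere by analyticity. The argument of Section B.3 now shows that $p$ is constant and the model is conic.

**Step 5: the domain.** Fix $t\in J$. By Step 3, $h_t$ is unbounded, so $p\le0$. Let $\Sigma$ be the range of $s$, and extend $u$ to $\mathbb R$ by $u''=-pu$. Step 3 and (B.8) give, for almost every $x>0$,
$$u(t+x)\mathbf 1_\Sigma(t+x)+u(t-x)\mathbf 1_\Sigma(t-x)=u(t+x)+u(t-x)>0.$$
If $\Sigma$ were bounded, the left side would vanish for large $x$. If $\Sigma$ were a half-line, $u$ would vanish on a half-line. Hence $\Sigma=\mathbb R$ and $u>0$ on $\mathbb R$. This leaves only $\theta=s$, $e^s$ and $\sinh s$, each on its whole range. ∎

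## Appendix D: Proofs for the Examples

### D.1 Proof of Proposition 3.4

*Exponent 1.* Use the model of Theorem 2.1.

*Exponent 3/2.* Take Cauchy data with location $s$, parameter $\theta=\sin(\sqrt{3/8}\,s)\in(-1,1)$, and a flat prior on $\theta$. Assumption 4 follows from the uniform law of large numbers on the bounded range of $s$.

We have $\mathbb E_t\{f_Y(t+x)-f_Y(t)\}=\log(1+x^2/4)$. So $s$ is the coordinate of Section B.1, $p=3/8$, and $\beta=-3/4+2p=0$. As functions of $y$, $\mathcal Bf_y(t)$ has poles of order four at $t\pm i$, while $f_y'(t)$ has simple poles. Thus $T_{\mathcal B}$ is empty and Case 2 applies.

*Exponent 2.* For $a>0$, take exponential data with rate $\theta^{1/a}$ and a prior density proportional to $\exp(-\theta^{1/a})$, which is conjugate. Direct integration and DLMF (5.11.8) give
$$R_n=\frac{\Gamma(n+a)e^n}{\sqrt{2\pi}\,n^{n+a-1/2}},\qquad\log R_n\sim\sum_{m\ge2}\frac{(-1)^m\mathsf B_m(a)}{m(m-1)n^{m-1}}, \tag{D.1}$$
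where $\mathsf B_m$ is the $m$th Bernoulli polynomial. At $a=1/2+1/\sqrt{12}$ we have $\mathsf B_2(a)=0\ne\mathsf B_3(a)$.

*Exponents 3 and 4.* Any analytic $u>0$ and $r$ can be realized locally by a model in Case 4. Choose $t_1<t_2$ so close that $h_{t_1}'',h_{t_2}''>0$ on $[t_1,t_2]$, and set $\theta=\int u\,ds$ on $(t_1,t_2)$. Give outcomes $y=1,2$ the model probabilities $e^{-h_{t_y}}/3$, and give a third outcome the remainder. Let $P_t$ be the unique law on $\{1,2\}$ with $\mathbb E_tf_Y'(t)=0$. This model is regular, and almost every $f_y$ lies in $\ker\mathcal D$.

For exponent 3, take $u=\sqrt s$ and a flat prior. Then $v=1/(2s)$, $p=1/(4s^2)$ and $A=B=0$. Hence $C_2=0$ and $C_3=63/(320s^6)$.

For exponent 4, solve (B.7) near zero with $X(0)=(0,0,0,0,1,0)$. Take $u=\exp\int_0^sv$, and take $r$ with $\mathcal Dr=\rho$. Then $C_2\equiv C_3\equiv0$. Solving in power series gives
$$A=1-\tfrac{53}{10}s^4+\cdots,\qquad p=\tfrac12s^2-\tfrac{43}{300}s^6+\cdots,\qquad\rho=s-\tfrac{139}{150}s^5+\cdots,$$
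$$h_0=\tfrac12s^2-\tfrac1{60}s^6+\tfrac{29}{27000}s^{10}+\cdots,\qquad ue^{-q_0}=1-\tfrac1{12}s^4+\tfrac{13}{1400}s^8+\cdots.$$
Therefore
$$C_4(0)=105\Big(\frac{13}{1400}-\frac1{80}-\frac{29}{3000}+\frac{11}{800}\Big)=\frac{73}{800}\ne0.\qquad∎$$

### D.2 Proof of Proposition 3.6

There are finitely many points $a_1,\dots,a_k\in(0,1)$ such that $k^{-1}\sum_iQ(a_i)=\int_0^1Q$ for every polynomial $Q$ of degree at most $N$ (Seymour and Zaslavsky, 1984). Since $\int_0^1\mathsf B_m=0$ for $m\ge1$, we get $\sum_i\mathsf B_m(a_i)=0$ for $1\le m\le N$.

The averaging rule fails for $Q(x)=\prod_i(x-a_i)^2$, and the Bernoulli polynomials span all polynomials. So there is a first $m>N$ with $\sum_i\mathsf B_m(a_i)\ne0$.

Take the product of $k$ independent exponential models from Section D.1, with $a=a_1,\dots,a_k$. Both the integral and its Laplace approximation factorize. By (D.1), $n^{m-1}(R_n-1)$ converges to a nonzero constant. ∎
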